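\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\supp{\operatorname{supp}}

\title{Sharp exceptional sets for the stationary phase approximation in gradient density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the set of frequencies can be at which the stationary phase approximation to the Fourier transform of $\exp(iS/\tau)$ fails, when $S$ has $s$ derivatives in $d\ge3$ variables and $2<s<\frac d2+1$. If the Hessian of $S$ is everywhere invertible, the largest possible Hausdorff dimension is $d(d+2-2s)/(d-2)$. It is attained by a uniformly convex function whose power spectrum is unbounded as $\tau\to0$ at every point of such a set. For general $S$, the answer among regular values of $\nabla S$ is the larger of this number and $d+3-2s$. We also find the sharp dimensions when an error $o(\tau^\beta)$ is required.
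\end{abstract}

\noindent\emph{Keywords:} stationary phase; power spectrum; gradient density; Hausdorff dimension; Fourier restriction

\noindent\emph{AMS subject classifications:} 41A60, 42B10, 28A78

\section{Introduction}

The distribution of the gradient of a function $S$ on a domain $\Omega\subset\R^d$ can be read from the power spectrum of $\exp(iS/\tau)$. Gurumoorthy, Rangarajan and Corring \cite{GRC} show that this spectrum, averaged over a small bin, tends to the corresponding average of the density of $\nabla S$ as $\tau\to0$. Their argument rests on a pointwise statement: at a regular value $u$ of $\nabla S$, the scaled Fourier transform equals its stationary phase approximation up to an error $O(\sqrt\tau)$. They propose $C^{\frac d2+1}$ as the smoothness needed. This requirement grows with the dimension, although the formula for the density involves only two derivatives. We ask how much of the pointwise statement survives in between.

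The integral in question is the Fourier transform, along a ray, of a measure on the graph of $S$. Its decay for smooth curved graphs is classical \cite{Littman}. Alazard, Burq and Zuily \cite{ABZ} proved a uniform bound for nondegenerate phases in $C^{d+2}$. In the work closest to ours, Oh and Lee \cite{OL} lowered this to $C^s$ with $s>\frac d2+1$. Randol \cite{Randol} and Svensson \cite{Svensson} obtained optimal decay in almost every direction for analytic and for sufficiently smooth convex bodies, respectively. For rough boundaries, spherical $L^2$ averages were studied by Brandolini, Hofmann and Iosevich \cite{BHI}, and the sharp H\"older threshold for those averages was recently found by Iosevich, Merlo and Mourgoglou \cite{IMM}. We know of no earlier determination of the dimension of the set of bad rays below the threshold $\frac d2+1$.

\subsection{Main Contribution}

Taper the wave function by a smooth window, and let $\mathcal E_0$ be the set of regular values at which the error of the stationary phase approximation does not tend to zero. For $d\ge3$ and $2<s<\frac d2+1$ we prove that
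\begin{align}
\max_{S\in C^s,\ \det D^2S\ne0}\dim\mathcal E_0&=\frac{d(d+2-2s)}{d-2},\label{eq:intro1}\\
\max_{S\in C^s}\ \dim\mathcal E_0&=\max\left\{\frac{d(d+2-2s)}{d-2},\ d+3-2s\right\},\label{eq:intro2}
\end{align}
where $\dim$ is Hausdorff dimension. For $C^3$ functions of five variables, for instance, the two answers are $\frac53$ and $2$. We construct an example for each expression in \eqref{eq:intro2} and prove that no function does worse.

\subsection{Significance}

\begin{itemize}
\item The exponent $\frac d2+1$ cannot be lowered in the pointwise statement of \cite{GRC} or in the bound of \cite{OL}, even for uniformly convex $S$. Formulas \eqref{eq:intro1} and \eqref{eq:intro2} give the exact cost of each missing derivative.
\item At the smoothness $C^{\frac d2+1}$ itself, the pointwise error $O(\sqrt\tau)$ used in \cite{GRC} can fail on a set of dimension $\max\{2,d/(d-3)\}$, for every $d\ge4$. The examples satisfy the Hessian and boundary hypotheses of that paper and work with its untapered transform. They do not contradict its theorem on binned spectra.
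\item The worst case changes at $s=(d+6)/4$. Below this value it comes from roughness close to the stationary point. Above it, it comes from roughness on nearly flat parts of the graph, which disturbs frequencies that have no stationary point at all.
\end{itemize}

\section{Exceptional Sets and Oscillatory Integral Estimates}

Let $\Omega\subset\R^d$ be a compact domain with smooth boundary, and let $S\in C^s(\Omega)$ be real, with $s\ge2$. For nonintegral $s$ this is the usual H\"older class. We extend $S$ to a compactly supported function in $C^s(\R^d)$. Write $\mathcal H_x=D^2S(x)$ and let $\sigma_x$ be its signature. As in \cite{GRC}, put
\[
\mathcal A_u=\{x\in\Omega:\nabla S(x)=u\},\quad
\mathcal B=\{x\in\Omega:\det\mathcal H_x=0\},\quad
\mathcal C=\nabla S(\mathcal B\cup\partial\Omega).
\]
For $u\notin\mathcal C$ the set $\mathcal A_u$ is compact and discrete, hence finite.

A \emph{window} is a real smooth function $w$ with compact support in the interior of $\Omega$. The sharp cutoff $1_\Omega$ is treated in Appendix~\ref{sec:boundary}. With $\lambda=1/\tau$, define
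\begin{align*}
I_\lambda[T,b](u)&=\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\int b(x)e^{i\lambda(T(x)-u\cdot x)}\,dx,\\
G_\lambda[b](u)&=\sum_{x\in\mathcal A_u\cap\supp b}\frac{b(x)}{|\det\mathcal H_x|^{1/2}}\,e^{i\lambda(S(x)-u\cdot x)+i\pi\sigma_x/4}.
\end{align*}
The power spectrum and the gradient density are
\[
P_\tau(u)=|I_\lambda[S,w](u)|^2,\qquad P(u)=\sum_{x\in\mathcal A_u}\frac{w(x)^2}{|\det\mathcal H_x|}.
\]
If $X$ has density $w^2$, then $P$ is the density of $\nabla S(X)$ off $\mathcal C$. The normalization of $w$ will play no role. For $0\le\beta<1$, the \emph{exceptional set} is
\begin{equation}
\mathcal E_\beta=\Big\{u\notin\mathcal C:\ \limsup_{\lambda\to\infty}\lambda^\beta\,\big|I_\lambda[S,w](u)-G_\lambda[w](u)\big|>0\Big\}.
\end{equation}

We write $B_r=B(0,r)$, and $\lesssim$ for inequality up to a constant. A quantity is \emph{negligible} if it decays faster than every power of the large parameter. The four lemmas of this section are proved in Appendix~\ref{sec:lemmas}. The first is a form of the wave packet estimate in \cite[\S2.1]{OL}.

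\begin{lemma}[Packet Lemma]\label{lem:packet}
Let $b\in C_c^\infty(\R^d)$, let $U$ be the $\rho$-neighborhood of $\supp b$, and let $\varphi$ be real and smooth on $U$. Suppose that $|\partial^\alpha b|\le C_\alpha\rho^{-|\alpha|}$ for all $\alpha$, and that $|\partial^\alpha\varphi|\le C_\alpha\rho^{-|\alpha|}$ for $|\alpha|\ge2$. Then for every positive integer $n$,
\[
\Big|\int be^{i\varphi}\,dx\Big|\lesssim\int_U(1+\rho|\nabla\varphi|)^{-n}\,dx.
\]
The constant depends only on $d$, $n$ and the $C_\alpha$ with $|\alpha|\le n+2$.
\end{lemma}

Let $H$ be an invertible symmetric matrix. We call a $C^2$ function $\Phi$ \emph{$H$-curved} on a ball $B$ if $\|D^2\Phi-H\|\le\frac12\|H^{-1}\|^{-1}$ there. Then $\nabla\Phi$ is bi-Lipschitz on $B$, and a change of variables gives
\begin{equation}\label{eq:cov}
\int_B(1+k|\nabla\Phi-v|)^{-d-1}dx\lesssim k^{-d}\qquad(k>0,\ v\in\R^d).
\end{equation}

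The next lemma is a discrete Stein--Tomas inequality \cite{Tomas} with a small loss. We prove it because we need constants that depend on only two derivatives.

\begin{lemma}[Sampling Lemma]\label{lem:sample}
Let $A,R\ge1$, and let $\Phi$ be real and continuous on $B_3$ with $|\Phi|\le A$. Let $(t_j,\xi_j)\in\R\times\R^d$, $1\le j\le N$, be $A^{-1}$-separated points with $|t_j|\le AR$. For $f\in L^2(B_1)$ put
\[
\Sigma=\sum_{j=1}^N\Big|\int_{B_1}f(y)e^{i(t_j\Phi(y)-\xi_j\cdot y)}dy\Big|^2.
\]
\begin{enumerate}
\item $\Sigma\le C(d,A)\,R\,\|f\|_2^2$.
\item If $\Phi$ is $H$-curved on $B_3$, then $\Sigma\le C(d,A,H,\delta)\,R^\delta N^{2/(d+2)}\|f\|_2^2$ for every $\delta>0$.
\end{enumerate}
\end{lemma}

Fix a real Schwartz function $\psi$ whose Fourier transform is compactly supported and equals $1$ near the origin. Put $S_K=S*K^d\psi(K\,\cdot)$ for $K\ge1$. Taylor's formula and the vanishing moments of $\psi$ give the standard bounds
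\begin{equation}\label{eq:LP}
\|\partial^\alpha(S-S_K)\|_\infty\lesssim K^{|\alpha|-s}\ \ (|\alpha|\le2),\qquad
\|\partial^\alpha S_K\|_\infty\lesssim1+K^{|\alpha|-s}\ \ (\text{all }\alpha).
\end{equation}
Call a window $b$ \emph{curved} if it is supported in a ball $B(x_*,\varrho)$ such that $H=\mathcal H_{x_*}$ is invertible and $\|\mathcal H_x-H\|\le\frac14\|H^{-1}\|^{-1}$ on $B(x_*,3\varrho)$. In that case $S_K$ is $H$-curved on $B(x_*,3\varrho)$ for large $K$.

\begin{lemma}[Smoothing Lemma]\label{lem:smooth}
Let $s>2$, let $b$ be curved, and let $L=\Lambda^{1/2-\delta}$ with $0<\delta<\frac14$. For each fixed $u$, uniformly in $\lambda\in[\Lambda,2\Lambda]$ as $\Lambda\to\infty$,
\[
I_\lambda[S_L,b](u)=G_\lambda[b](u)+O(\Lambda^{-1}+\Lambda L^{-s}).
\]
\end{lemma}

\begin{lemma}[Cantor Set Lemma]\label{lem:cantor}
Let $I\subset[0,1]$ be a compact interval. Suppose that $0<\rho_j\le h_j/4$, $h_1\le|I|/4$, $h_{j+1}\le\rho_j^{\,j+1}$ and $\log h_j/\log\rho_j\to\theta$. Then
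\[
Z=\{v\in I:\operatorname{dist}(v,h_j\Z)\le\rho_j\text{ for all }j\}
\]
satisfies $\dim Z^k\ge k\theta$ and $\dim(Z^k\times[2,3])\ge k\theta+1$ for every $k\ge1$.
\end{lemma}

\section{Sharp Dimension of the Exceptional Set}

Fix $0\le\beta<1$ and $d>2+2\beta$, and set
\begin{equation}
\gamma=1+\beta,\qquad \kappa=d+2\gamma-2s,\qquad D_1=\frac{d\kappa}{d-2\gamma},\qquad D_2=\kappa+1.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $2\le s<\frac d2+\gamma$. Let $\Omega$ be the closed unit ball, and let $w$ be a window that equals a positive constant on $B_{1/2}$. In each of the following cases there are $S\in C^s(\Omega)$ and a compact set $E\subset\R^d\setminus\mathcal C$ with the stated properties such that
\begin{equation}\label{eq:blowup}
\limsup_{\tau\to0}\ \tau^{-\beta}\big(\sqrt{P_\tau(u)}-\sqrt{P(u)}\big)=\infty\qquad\text{for every }u\in E.
\end{equation}
\begin{enumerate}
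\item[(i)] $\frac12\mathrm{Id}\le\mathcal H_x\le\frac32\mathrm{Id}$ on $\Omega$, and $\dim E\ge\min\{d,D_1\}$.
\item[(ii)] Provided that $D_2>D_1$: the set $\mathcal B$ has measure zero, $E$ is disjoint from $\nabla S(\Omega)$, and $\dim E\ge D_2$.
\end{enumerate}
\end{theorem}

In both cases $\mathcal A_u$ has at most one point for $u\in E$. Thus $|G_\lambda[w](u)|=\sqrt{P(u)}$, and $E\subset\mathcal E_\beta$.

\begin{theorem}\label{thm:upper}
Let $\Omega$ and $w$ be arbitrary, and let $S\in C^s(\Omega)$. If $2\gamma<s\le\frac d2+\gamma$, then
\[
\dim\mathcal E_\beta\le\max\{D_1,D_2\},\qquad\text{and}\qquad \dim\mathcal E_\beta\le D_1\ \text{ when }\mathcal B=\emptyset.
\]
If $s>\frac d2+\gamma$, then $\mathcal E_\beta$ is empty.
\end{theorem}

Taking $\beta=0$ gives \eqref{eq:intro1} and \eqref{eq:intro2}. Taking $\beta=\frac12$ and $s=\frac d2+1$ gives $D_1=d/(d-3)$ and $D_2=2$, the values quoted in the introduction.

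\subsection{Brief exposition of the result}

A $C^s$ function can carry ripples of frequency $K$ and height $K^{-s}$. At the parameter $\lambda$, they divert a fraction $\lambda K^{-s}$ of the amplitude through a distance $r=K/\lambda$ in the variable $u$. On a ball of radius $r$, the ripples can be shaped like a Fresnel zone plate. The diverted wave then focuses on a spot of radius $1/K$ and gains a factor $(\lambda r^2)^{d/2}$. There is room for $r^{-d}$ such plates. If $\lambda$ is chosen so that each spot has amplitude $\lambda^{-\beta}$, then $r^{-d}=K^{D_1}$.

On a flat part of the graph, a plane ripple of frequency $\xi$ produces a spot at $u=\xi/\lambda$. As $\lambda$ varies, this spot sweeps out a segment. About $\lambda^\kappa$ ripples can be superposed before the spots become too faint, and the sweeping adds one dimension. This gives $D_2$.

For the upper bound we add the frequencies of $S$ one band at a time and use the Sampling Lemma to count the spots created by each band.

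\subsection{Formal Proof of Theorem~\ref{thm:lower}}

We may assume that $w=1$ on $B_{1/2}$. In both cases $S=S^{(0)}+\sum_{j\ge1}g_j$, where $S^{(0)}$ is smooth, $g_j\in C_c^\infty(B_{1/2})$, and
\[
\|g_j\|_{C^s}\lesssim\eta_j:=2^{-j}\eta_0.
\]
We take $\eta_0$ so small that $\sum_j(\|\nabla g_j\|_\infty+\|D^2g_j\|_\infty)\le\frac1{10}$. Implied constants are independent of $j$ unless they carry the subscript $j$.

At step $j$ write $T=S^{(0)}+g_1+\dots+g_{j-1}$, $g=g_j$ and $\eta=\eta_j$. The function $g$ depends on a large parameter, which is chosen after everything else at that step. The step uses only values $1\le\lambda\le\Lambda_j$, for some finite $\Lambda_j$. We take the later parameters so large that $\|g_k\|_\infty\le2^{-k}\Lambda_j^{-d-2}$ for $k>j$. For these $\lambda$ we then have
\begin{equation}\label{eq:scheme}
I_\lambda[S,w]=I_\lambda[T,w]+J+O(1/\lambda),\qquad J=I_\lambda[T,e^{i\lambda g}-1].
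\end{equation}

\medskip\noindent\textbf{case (i)}: Let $S^{(0)}=|x|^2/2$. Then $T$ and $S$ are $\mathrm{Id}$-curved, $\nabla T$ is a diffeomorphism of $\R^d$, and $|\nabla T(x)-x|\le\frac1{10}$. The set $\mathcal C$ is the unit sphere. Put
\[
a_*=\min\Big\{2,\frac{2(d-s)}{d-2\gamma}\Big\}>1,\qquad\text{so that}\qquad d(a_*-1)=\min\{d,D_1\}.
\]
Choose $a_j\in(1,a_*)$ with $a_j\to a_*$. For a large $K=K_j$, set
\[
\lambda=\Lambda_j=K^{a_j},\qquad r=K/\lambda,\qquad R=\lambda r^2=Kr,\qquad\epsilon=\eta\lambda K^{-s}.
\]
As $K\to\infty$ we have $r\to0$, $\epsilon\to0$ and $R\to\infty$, and also
\begin{equation}\label{eq:gain}
\lambda^\beta\epsilon R^{d/2}=\eta K^{d-s-a_j(d/2-\gamma)}\to\infty,\qquad
\frac{\epsilon R^{d/2}}{K^{2-s}}=\eta R^{d/2-1}\to\infty.
\end{equation}

\emph{The perturbation.} Let $A\ge10$ be a constant, to be fixed below. Let $u_\nu$ run through $Ar\Z^d\cap B_{1/4}$, and put
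\[
x_\nu=(\nabla T)^{-1}(u_\nu),\qquad q_\nu(x)=T(x)-T(x_\nu)-u_\nu\cdot(x-x_\nu).
\]
Fix $\chi\in C_c^\infty(B_1)$ with $\chi\ge0$ and $\int\chi=1$, and define
\begin{equation}
g(x)=\eta K^{-s}\sum_\nu\chi\Big(\frac{x-x_\nu}{r}\Big)\sin\Big(\frac{\pi d}4-\lambda q_\nu(x)\Big).
\end{equation}
The summands have disjoint supports in $B_{1/2}$. Take $K$ so large that $\|T\|_{C^{d+4}(B_1)}\le\lambda^{1/2}$. Then
\[
|\lambda\partial^\alpha T|\lesssim\lambda^{|\alpha|/2}\le K^{|\alpha|}\qquad(2\le|\alpha|\le d+4).
\]
Also $|\lambda\nabla q_\nu|\le\frac32K$ on $B(x_\nu,r)$, and $1/r\le K$. Hence $|\partial^\alpha g|\lesssim\eta K^{|\alpha|-s}$ for $|\alpha|\le d+4$. Since $s<d$, interpolation gives $\|g\|_{C^s}\lesssim\eta$.

\emph{The focus.} Suppose that $u\in B_{1/4}$ and $|u-u_\nu|\le1/K$. Put
\[
\zeta=\exp\big(i\lambda(T(x_\nu)-u\cdot x_\nu)+i\pi d/4\big),
\]
and note that
\[
T(x)-u\cdot x=T(x_\nu)-u\cdot x_\nu+q_\nu(x)-(u-u_\nu)\cdot(x-x_\nu).
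\]
The $\nu$th summand of $i\lambda g$ is $\frac\epsilon2\chi(\frac{x-x_\nu}r)(e^{i\pi d/4-i\lambda q_\nu}-e^{-i\pi d/4+i\lambda q_\nu})$. We split $J(u)$ into four parts.
\begin{enumerate}
\item The first exponential cancels $q_\nu$ and contributes
\[
\frac\epsilon2\Big(\frac R{2\pi}\Big)^{d/2}\zeta\int\chi(y)e^{-iK(u-u_\nu)\cdot y}dy.
\]
The integral has modulus at most $1$ and real part at least $\cos1>\frac12$.
\item The second exponential produces a phase with gradient $\lambda(2\nabla T-u-u_\nu)$. By Lemma~\ref{lem:packet} with $\rho=\lambda^{-1/2}\le r$ and \eqref{eq:cov}, it contributes $O(\epsilon)$.
\item Within distance $1/K$ of the supports of the other summands we have $|\nabla T-u|\ge Ar/2$. Lemma~\ref{lem:packet} with $\rho=1/K$ and $n=d+2$ bounds their total contribution by a constant times
\[
\epsilon\lambda^{d/2}A^{-1}\int_{B_1}(1+|\nabla T-u|/r)^{-d-1}dx\lesssim A^{-1}\epsilon R^{d/2}.
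\]
The constants here do not depend on $A$.
\item The derivatives of $e^{i\lambda g}-1-i\lambda g$ of order $k\le d+4$ are $O(\epsilon^2K^k)$. The same lemma and \eqref{eq:cov} bound its contribution by $O(\epsilon^2R^{d/2})$.
\end{enumerate}
Fix $A$ large, independently of $j$. For large $K$ we obtain
\begin{equation}\label{eq:focus}
\operatorname{Re}(\bar\zeta J(u))\gtrsim\epsilon R^{d/2},\qquad|J(u)|\lesssim\epsilon R^{d/2}.
\end{equation}

\emph{Comparison with the density.} Let $x_u=(\nabla T)^{-1}(u)$. The values of $T(x)-u\cdot x$ at $x_u$ and at $x_\nu$ differ by $O(K^{-2})$. Ordinary stationary phase for the smooth function $T$ therefore gives, uniformly in $u$,
\[
I_\lambda[T,w](u)=(\det D^2T(x_u))^{-1/2}\zeta'+O_j(1/\lambda),\qquad|\zeta'|=1,\quad\zeta'-\zeta=O(1/R).
\]
We have $|\nabla(S-T)|\lesssim K^{1-s}$, $|D^2(S-T)|\lesssim K^{2-s}$ and $\|T\|_{C^3(B_1)}\le K$. So the point of $\mathcal A_u$ is within $O(K^{1-s})$ of $x_u$, and
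\[
\sqrt{P(u)}=(\det D^2T(x_u))^{-1/2}+O(K^{2-s}).
\]
Multiply \eqref{eq:scheme} by $\overline{\zeta'}$ and take real parts. By \eqref{eq:focus} and \eqref{eq:gain}, for $K$ large enough,
\[
\sqrt{P_{1/\lambda}(u)}-\sqrt{P(u)}\ge c\,\epsilon R^{d/2}-O(K^{2-s})-O_j(1/\lambda)\ge j\lambda^{-\beta}.
\]

Finally, apply Lemma~\ref{lem:cantor} with $I=[\frac1{10d},\frac1{5d}]$, $h_j=AK_j^{1-a_j}$ and $\rho_j=1/(dK_j)$. Its hypotheses hold with $\theta=a_*-1$ if the $K_j$ grow fast enough. At every step, each point of $E=Z^d\subset B_{1/5}$ is within $1/K_j$ of some $u_\nu$. This proves (i).

\medskip\noindent\textbf{case (ii)}: The condition $D_2>D_1$ says that $\kappa<\frac d{2\gamma}-1$. Hence
\begin{equation}\label{eq:kappa}
0<\kappa<\tfrac d2-1,\qquad 2s-2\ge d-\kappa>\kappa.
\end{equation}
Let $S^{(0)}=\exp(-|x|^{-2})$. Since $|\nabla S^{(0)}|<0.83$, we will have $|\nabla T|\le1$ and $|\nabla S|\le1$. We place oscillating bumps on disjoint balls that accumulate at the flat point, a layout also used in \cite{IMM}.

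Choose $\kappa_j\in(0,\kappa)$ with $\kappa_j\to\kappa$. Let $n=n_j$ be a large power of $2$, and define $\Lambda=\Lambda_j$ by $n^{d-1}=\Lambda^{\kappa_j}$. Then $n\le\Lambda^{1/2}$. Put $\ell=1/\log\Lambda$, $z=(2\ell,0,\dots,0)$ and $Q_j=B(z,\ell)$. If the $n_j$ grow fast enough, these balls have disjoint closures in $B_{1/2}$.

The Rudin--Shapiro signs $c_0,\dots,c_{n-1}\in\{\pm1\}$ satisfy $|\sum_kc_ke^{ikt}|\le\sqrt{2n}$ for all real $t$ \cite{Rudin}. For $\nu\in\{0,\dots,n-1\}^{d-1}$, put $c_\nu=\prod_ic_{\nu_i}$ and $\xi_\nu=\Lambda(\nu/n,1)$. Let $\chi(y)=\exp(-1/(1-|y|^2))$ on $B_1$, and $\chi=0$ elsewhere. Define
\begin{equation}
g(x)=\eta\Lambda^{-s}\,\chi\Big(\frac{x-z}\ell\Big)\,n^{-(d-1)/2}\sum_\nu c_\nu\cos(\xi_\nu\cdot(x-z)).
\end{equation}
The sum has modulus at most $(2n)^{(d-1)/2}$ and frequencies $O(\Lambda)$. Bernstein's inequality gives $|\partial^\alpha g|\lesssim\eta\Lambda^{|\alpha|-s}$, so $\|g\|_{C^s}\lesssim\eta$.

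Let $u=t(v,1)$ with $2\le t\le3$ and $|v-\nu/n|\le1/\Lambda$, and take $\lambda=\Lambda/t$. Then $|\lambda u-\xi_\nu|\le1$, while every other frequency $\pm\xi_{\nu'}$ is at distance at least $\Lambda^{1/2}-1$ from $\lambda u$. Since $\hat\chi(0)>0$ and $\hat\chi$ decays rapidly, for large $n$ we get
\[
\lambda|\hat g(\lambda u)|\gtrsim\eta\,\ell^d\Lambda^{1-s-\kappa_j/2},\qquad\text{where }\hat g(\xi)=\int ge^{-i\xi\cdot x}dx.
\]
On $Q_j$ we have $0\le T=S^{(0)}\le\exp(-(\log\Lambda)^2/9)$, which is negligible. Hence
\[
J(u)=\Big(\frac\lambda{2\pi}\Big)^{d/2}\big[i\lambda\hat g(\lambda u)+O(\Lambda^{2-2s})\big].
\]
By \eqref{eq:kappa} the first term dominates, so $\lambda^\beta|J(u)|\gtrsim\eta\ell^d\Lambda^{(\kappa-\kappa_j)/2}$. This tends to infinity with $n$. Since $|u|\ge2$, we have $P(u)=0$, and integration by parts gives $I_\lambda[T,w](u)=O_j(1/\lambda)$ uniformly. By \eqref{eq:scheme}, $\sqrt{P_{1/\lambda}(u)}\ge j\lambda^{-\beta}$ once $n_j$ is large.

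Apply Lemma~\ref{lem:cantor} with $I=[\frac14,\frac34]$, $h_j=1/n_j$, $\rho_j=1/(d\Lambda_j)$ and $\theta=\kappa/(d-1)$. The set
\[
E=\{t(v,1):v\in Z^{d-1},\ 2\le t\le3\}
\]
satisfies \eqref{eq:blowup}. It is a bi-Lipschitz image of $Z^{d-1}\times[2,3]$, so $\dim E\ge\kappa+1$.

It remains to check that $\mathcal B$ is null. The Hessian of $S^{(0)}$ is singular only at $0$ and on the sphere $|x|^2=\frac23$. On each open ball $Q_j$, the function $\det\mathcal H_x$ is real analytic. It is nonzero near $\partial Q_j$, where $D^2g_j$ tends to zero. Its zero set therefore has measure zero. \qed

\subsection{Formal Proof of Theorem~\ref{thm:upper}}

Fix $u_0\notin\mathcal C$. At each $x\in\supp w$, either $\mathcal H_x$ is invertible or $\nabla S(x)\ne u_0$. By a partition of unity, there is a ball $V$ about $u_0$ such that $w$ is a finite sum of windows $b$ of two kinds:
\begin{enumerate}
\item[(i)] $b$ is curved;
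\item[(ii)] $b$ is supported in a ball $B(x_*,\varrho)$, and $|\nabla S-u|\ge c>0$ on $B(x_*,3\varrho)$ for all $u\in V$.
\end{enumerate}
If $\mathcal B=\emptyset$, only the first kind is needed. Countably many balls $V$ cover $\R^d\setminus\mathcal C$, so it suffices to treat one $b$ and one $V$.

Let $M$ be a large integer and $\delta=1/(2M)$. Let $\Lambda$ run through large powers of $2$, and let $\lambda\in[\Lambda,2\Lambda]$. Put
\[
K_m=\Lambda^{1/2+m\delta},\qquad T_m=S_{K_{m-1}}\ \ (0\le m<M),\qquad T_M=S.
\]
Thus $T_0=S_L$ with $L=\Lambda^{1/2-\delta}$, and $K_M=\Lambda$. (Truncating at the square root of the frequency is a familiar device for equations with rough coefficients \cite{Smith}.) For $1\le m\le M$ and $0\le\theta\le1$, let $g_m=T_m-T_{m-1}$ and $T^\theta=T_{m-1}+\theta g_m$. Then
\begin{equation}\label{eq:Delta}
\Delta_m(\lambda,u):=I_\lambda[T_m,b](u)-I_\lambda[T_{m-1},b](u)=i\lambda\int_0^1I_\lambda[T^\theta,bg_m](u)\,d\theta,
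\end{equation}
and by \eqref{eq:LP},
\begin{equation}\label{eq:gm}
\|g_m\|_\infty\lesssim K_{m-2}^{-s}=\Lambda^{2s\delta}K_m^{-s}.
\end{equation}
Define
\[
Y_{\Lambda,m}=\{u\in V:|\Delta_m(\lambda,u)|>\Lambda^{-\beta-\delta}\text{ for some }\lambda\in[\Lambda,2\Lambda]\}.
\]
Implied constants may depend on $S,b,V,\delta$. A constant $C$ in an exponent depends only on $d,s,\beta$.

\medskip\noindent\textbf{case (i)}: Since $s>2\gamma$, Lemma~\ref{lem:smooth} shows that $I_\lambda[T_0,b](u)=G_\lambda[b](u)+o(\lambda^{-\beta})$ for every $u$ when $\delta$ is small. Hence every exceptional $u\in V$ lies, for some $m$, in $Y_{\Lambda,m}$ for infinitely many $\Lambda$.

Fix $m$ and write $K=K_m$, $r=K/\Lambda$ and $R=K^2/\Lambda$. Cover $V$ by $O(r^{-d})$ balls $B(u_*,r)$ centered in $V$. Let $u_1,\dots,u_N$ be $K^{-1}$-separated points of $Y_{\Lambda,m}$ in one of these balls, with associated parameters $\lambda_1,\dots,\lambda_N$. We will bound $N$.

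\emph{Localization.} Suppose first that $m<M$, so that $r\le\Lambda^{-\delta}$. The set
\[
\Gamma=\{x\in\supp b:|\nabla S(x)-u_*|\le3r\}
\]
has diameter at most $C_1r$. If it is nonempty, pick $x_0\in\Gamma$ and put $r'=3C_1r$. Insert the factor $\chi((x-x_0)/r')$ in the amplitude in \eqref{eq:Delta}, where $\chi\in C_c^\infty(B_1)$ equals $1$ on $B_{1/2}$.

The resulting error is negligible for $u\in B(u_*,r)$. To see this, apply Lemma~\ref{lem:packet} with $\rho=1/K_{m-1}=o(r)$. Its derivative hypotheses follow from \eqref{eq:LP} and $\Lambda\le K_{m-1}^2$. The discarded amplitude is supported in $\supp b\setminus\Gamma$, and $|\nabla T^\theta-\nabla S|\lesssim L^{1-s}=o(r)$. So $|\nabla T^\theta-u|\ge r$ on the $\rho$-neighborhood of that support, and there
\[
\rho\lambda|\nabla T^\theta-u|\ge\Lambda^\delta.
\]
If $\Gamma$ is empty, the same argument shows that $\Delta_m$ is negligible on $B(u_*,r)$, so $N=0$.

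If $m=M$, then $r=1$ and no localization is needed. We take $x_0=x_*$ and $r'=\varrho$, and omit $\chi$.

\emph{Rescaling.} Put $f(y)=\chi(y)(bg_m)(x_0+r'y)$ and
\[
\Phi_\theta(y)=\frac{T^\theta(x_0+r'y)-T^\theta(x_0)-r'u_*\cdot y}{r'^2},\qquad
t_j=\lambda_jr'^2,\quad v_j=\frac{u_j-u_*}{r'},\quad\xi_j=t_jv_j.
\]
The function $\Phi_\theta$ is $H$-curved on $B_3$. It is uniformly bounded there, because $|\nabla T^\theta(x_0)-u_*|\lesssim r$. We have $t_j\asymp R$ and $|v_j|\lesssim1$, and for $j\ne k$,
\[
1\lesssim t_j|v_j-v_k|\le|\xi_j-\xi_k|+|t_j-t_k|\,|v_k|.
\]
So the points $(t_j,\xi_j)$ are uniformly separated. Changing variables in \eqref{eq:Delta} gives
\begin{equation}\label{eq:rescaled}
\Lambda^{-\beta-\delta}\lesssim\Lambda R^{d/2}\int_0^1\Big|\int f(y)e^{i(t_j\Phi_\theta(y)-\xi_j\cdot y)}dy\Big|\,d\theta.
\end{equation}

\emph{Counting.} Square \eqref{eq:rescaled}, use the Cauchy--Schwarz inequality in $\theta$, and sum over $j$. Part 2 of Lemma~\ref{lem:sample} and \eqref{eq:gm} yield
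\begin{equation}\label{eq:count}
N^{d/(d+2)}\lesssim\Lambda^{C\delta}X^2,\qquad X=\Lambda^\gamma R^{d/2}K^{-s}=\Lambda^{\gamma-d/2}K^{d-s}.
\end{equation}
Let $p=2d/(d-2\gamma)$. Then $2/p\le1-2/d\le d/(d+2)$. Since $N$ is a nonnegative integer, $N^{2/p}\le N^{d/(d+2)}$, and so $N\lesssim\Lambda^{C\delta}X^p$. Now sum over the balls $B(u_*,r)$. Every $K^{-1}$-separated subset of $Y_{\Lambda,m}$ has cardinality at most a constant times
\[
\Lambda^{C\delta}(\Lambda/K)^d\,\Lambda^{-d}K^{p(d-s)}=\Lambda^{C\delta}K^{D_1}.
\]
Thus $Y_{\Lambda,m}$ is covered by that many balls of radius $1/K$.

Suppose that $s\le\frac d2+\gamma$. Since $K\ge\Lambda^{1/2}$, the radii of these balls, raised to the power $D_1+3C\delta$, have a finite sum over all dyadic $\Lambda$. So the points that lie in infinitely many $Y_{\Lambda,m}$ form a set of dimension at most $D_1+3C\delta$. There are finitely many $m$, and letting $\delta\to0$ gives the bound $D_1$.

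If $s>\frac d2+\gamma$, then $X\le\Lambda^{\gamma-s/2}+\Lambda^{\gamma+d/2-s}$, and both exponents are negative. For small $\delta$ and large $\Lambda$, \eqref{eq:count} forces $N=0$. There are then no exceptional points.

\medskip\noindent\textbf{case (ii)}: Here $G_\lambda[b]=0$ on $V$. By Lemma~\ref{lem:packet} with $\rho=1/K_{M-2}=\Lambda^{2\delta-1}$, the integral $I_\lambda[T_{M-1},b]$ is negligible on $V$. Hence every exceptional $u\in V$ lies in infinitely many $Y_{\Lambda,M}$.

Rescale as above with $K=R=\Lambda$. The functions $\Phi_\theta$ are still bounded, and \eqref{eq:rescaled} still holds. Part 1 of Lemma~\ref{lem:sample} gives
\[
N\Lambda^{-2\beta-2\delta}\lesssim\Lambda^{2+d}\cdot\Lambda\cdot\Lambda^{4s\delta-2s},\qquad\text{that is,}\qquad N\lesssim\Lambda^{D_2+C\delta}.
\]
For $s\le\frac d2+\gamma$, the covering argument of case (i) now gives the bound $D_2$. For $s>\frac d2+\gamma$, the trivial estimate $|\Delta_M|\lesssim\Lambda^{d/2+1-s+2s\delta}$ shows that $Y_{\Lambda,M}$ is empty when $\delta$ is small and $\Lambda$ is large. \qed

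\section{Relation between the exceptional set and divergence sets for the Schr\"odinger equation}

This section is a comparison and is not used in the proofs. For $S=|x|^2/2+g$, completing the square gives
\[
P_\tau(u)=\big|e^{i\tau\Delta/2}\big(we^{ig/\tau}\big)(u)\big|^2.
\]
Our question therefore resembles Carleson's problem on the pointwise convergence of Schr\"odinger solutions to their data. For a fixed datum in the Sobolev space $H^\sigma$ with $\frac d4\le\sigma\le\frac d2$, Barcel\'o, Bennett, Carbery and Rogers \cite{BBCR} obtained the sharp bound $d-2\sigma$ for the dimension of the divergence set.

At frequency $1/\tau$, the factor $1/\tau$ in the exponent costs one derivative. One might therefore put $\sigma=s-1$ and expect the dimension $d+2-2s$. The true value \eqref{eq:intro1} is larger by the factor $d/(d-2)$. The reason is that our datum changes with $\tau$. A ripple of frequency $K$ keeps gaining strength after $1/\tau$ has passed $K$, and the extremal ripples act when $K\ll1/\tau\ll K^2$.

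\section{Discussion}

For $2\gamma<s<\frac d2+\gamma$, Theorems~\ref{thm:lower} and~\ref{thm:upper} determine the largest dimension of the set on which the stationary phase approximation misses the accuracy $o(\tau^\beta)$. With an invertible Hessian, this dimension decreases linearly from $d$ to $0$. Without that assumption it follows a broken line from $d$ to $1$, and the set disappears once $s$ exceeds $\frac d2+\gamma$. For $2\le s\le2\gamma$ the set can have full dimension.

We have not decided exactly what happens at the endpoint $s=\frac d2+\gamma$, where Theorem~\ref{thm:upper} gives the bounds $0$ and $1$. Nor have we found the sharp dimension for the untapered transform when $S$ is rough or degenerate along the boundary.

\appendix
\section{Proof of Lemmas}\label{sec:lemmas}

\noindent\emph{1. Proof of Packet Lemma}

By scaling we may take $\rho=1$. Split $b$ by a partition of unity made of lattice translates of a fixed bump whose support has diameter less than $\frac12$. For each nonzero piece, pick a point $z$ in its support. On $B(z,\frac12)\subset U$, the function $\varphi(x)-\varphi(z)-\nabla\varphi(z)\cdot(x-z)$ has bounded derivatives up to order $n$. Up to a unimodular factor, the integral of the piece is therefore the Fourier transform at $-\nabla\varphi(z)$ of a function bounded in $C^n$ and supported in that ball. It is thus $O((1+|\nabla\varphi(z)|)^{-n})$. On the ball, $1+|\nabla\varphi|$ is comparable to $1+|\nabla\varphi(z)|$. The balls have bounded overlap, and summing proves the lemma. \qed

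\medskip\noindent\emph{2. Proof of Sampling Lemma}

We combine the $TT^*$ argument with subdivision of the time interval, as in large value estimates for Dirichlet polynomials \cite{Huxley}. Fix $\chi\in C_c^\infty(B_{3/2})$ with $\chi\ge1_{B_1}$. For $\ell\ge1$, let $W_\Phi(\ell)$ be the least constant such that
\[
\int\chi(y)\Big|\sum_jc_je^{i(t_j\Phi(y)-\xi_j\cdot y)}\Big|^2dy\le W_\Phi(\ell)\sum_j|c_j|^2
\]
for all $A^{-1}$-separated families of at most $N$ points whose times $t_j$ lie in an interval of length $\ell$. By duality, $\Sigma\le W_\Phi(2AR)\|f\|_2^2$.

A common shift of the times does not change the modulus of the sum, so we may assume that $t_j\in[0,\ell]$. Expanding $e^{it_j(\Phi-\Phi')}$ in its power series and using Minkowski's inequality, we get
\begin{equation}\label{eq:stable}
W_\Phi(\ell)\le\exp\big(2\ell\|\Phi-\Phi'\|_{L^\infty(B_{3/2})}\big)\,W_{\Phi'}(\ell).
\end{equation}
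When $\ell=1$, each unit ball contains $O(1)$ of the $\xi_j$. Schur's test for the matrix $\hat\chi(\xi_j-\xi_k)$ gives $W_0(1)\lesssim1$, so $W_\Phi(1)\lesssim1$ by \eqref{eq:stable}. Splitting into unit intervals and applying the Cauchy--Schwarz inequality gives $W_\Phi(\ell)\lesssim\ell$. This proves part 1.

For part 2, let $m\ge2$ be an integer and let $\ell\ge m$. Let $\Phi'$ be the convolution of $\Phi$ with a standard nonnegative even mollifier of radius $\frac12\ell^{-1/2}$. On $B_{5/2}$ the function $\Phi'$ is $H$-curved, and
\[
|\Phi-\Phi'|\lesssim\ell^{-1},\qquad|\partial^\alpha\Phi'|\lesssim\ell^{(|\alpha|-2)/2}\quad(|\alpha|\ge2).
\]
By \eqref{eq:stable}, $W_\Phi$ and $W_{\Phi'}$ are comparable at all lengths up to $\ell$.

Divide the time interval into $m$ equal parts, and expand the square in the definition of $W_{\Phi'}(\ell)$. Pairs of equal or adjacent parts contribute at most $3W_{\Phi'}(\ell/m)\sum|c_j|^2$. In the remaining terms the time difference $t$ satisfies $\ell/m\le|t|\le\ell$. For such $t$, Lemma~\ref{lem:packet} with $\rho=\ell^{-1/2}$ and \eqref{eq:cov} give
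\[
\Big|\int\chi\,e^{i(t\Phi'-\xi\cdot y)}dy\Big|\lesssim m^d\ell^{-d/2}\qquad\text{for all }\xi.
\]
Since $(\sum|c_j|)^2\le N\sum|c_j|^2$, it follows that
\[
W_\Phi(\ell)\le C_0W_\Phi(\ell/m)+C_0m^dN\ell^{-d/2},
\]
with $C_0\ge2$ independent of $m$, $\ell$ and $N$.

Start from $\ell=2AR$ and iterate as long as $\ell\ge mN^{2/(d+2)}$. At each such step $N\ell^{-d/2}\le N^{2/(d+2)}$. When the iteration stops, use $W_\Phi(\ell)\lesssim\ell\le mN^{2/(d+2)}$. There are at most $\log(2AR)/\log m$ steps, so
\[
W_\Phi(2AR)\le C_mR^{\log C_0/\log m}N^{2/(d+2)}.
\]
Choose $m$ with $\log C_0/\log m\le\delta$. \qed

\medskip\noindent\emph{3. Proof of Smoothing Lemma}

Write $T=S_L$ and $\Psi=T-u\cdot x$. By \eqref{eq:LP}, Lemma~\ref{lem:packet} applies to the phase $\lambda\Psi$ with $\rho=\Lambda^{-1/2}$. If $\nabla S\ne u$ on $\supp b$, it shows that the integral is negligible, while $G_\lambda[b](u)=0$.

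Otherwise, let $x_u$ be the unique point of $\mathcal A_u\cap\supp b$. The map $x\mapsto x-H^{-1}\nabla\Psi(x)$ has Lipschitz constant at most $\frac12$ on $B(x_*,3\varrho)$, and it moves $x_u$ by $O(L^{1-s})$. So $\Psi$ has a critical point $\tilde x=x_u+O(L^{1-s})$, and $|\nabla\Psi(x)|\asymp|x-\tilde x|$ on that ball.

Insert the factor $\chi(L(x-\tilde x))$, where $\chi\in C_c^\infty(B_1)$ equals $1$ on $B_{1/2}$. The error is negligible by Lemma~\ref{lem:packet}, because $\rho\lambda/L\ge\Lambda^\delta$. Put
\[
\omega=\lambda L^{-2}\ge\Lambda^{2\delta},\quad\phi(y)=L^2\big(\Psi(\tilde x+y/L)-\Psi(\tilde x)\big),\quad a(y)=\chi(y)\,b(\tilde x+y/L).
\]
The functions $\phi$ and $a$ are bounded in every $C^k(B_2)$, and $|\nabla\phi(y)|\gtrsim|y|$. Under these conditions, \cite[Theorem 7.7.5]{Hormander} gives, uniformly and for every $k\ge1$,
\[
\Big(\frac\omega{2\pi}\Big)^{d/2}\int ae^{i\omega\phi}dy=\frac{e^{i\pi\sigma/4}}{|\det D^2\phi(0)|^{1/2}}\Big(a(0)+\sum_{1\le j<k}\omega^{-j}\mathcal L_j\Big)+O(\omega^{d/2-k}).
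\]
Here $\sigma$ is the signature of $D^2\phi(0)$. Each $\mathcal L_j$ is a linear combination, with bounded coefficients, of products
\[
\partial^{\alpha_0}a(0)\prod_{i\ge1}\partial^{\alpha_i}\phi(0),\qquad|\alpha_i|\ge3\ \ (i\ge1),\qquad|\alpha_0|+\sum_{i\ge1}(|\alpha_i|-2)=2j.
\]
Distribute $\omega^{-j}$ among the factors. We have $\omega^{-|\alpha_0|/2}|\partial^{\alpha_0}a(0)|\lesssim\lambda^{-|\alpha_0|/2}$, and for $|\alpha|\ge3$, by \eqref{eq:LP},
\[
\omega^{-(|\alpha|-2)/2}|\partial^\alpha\phi(0)|=\lambda^{-(|\alpha|-2)/2}|\partial^\alpha T(\tilde x)|\lesssim\lambda^{-(|\alpha|-2)/2}+\lambda^{1-s/2}.
\]
Hence $\omega^{-j}\mathcal L_j=O(\lambda^{-j}+\lambda^{1-s/2})$, which is within the allowed error. So is the remainder when $k$ is large.

To identify the leading term, note that $\sigma=\sigma_{x_u}$ and that, by \eqref{eq:LP},
\begin{gather*}
b(\tilde x)-b(x_u)=O(L^{1-s}),\qquad D^2T(\tilde x)-\mathcal H_{x_u}=O(L^{2-s}),\\
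\Psi(\tilde x)-(S(x_u)-u\cdot x_u)=O(L^{2-2s}+L^{-s}).
\end{gather*}
Since $L^2\le\Lambda$, the leading term is $G_\lambda[b](u)+O(\Lambda L^{-s})$. \qed

\medskip\noindent\emph{4. Proof of Cantor Set Lemma}

Call the closed intervals of radius $\rho_j$ centered on $h_j\Z$ the intervals of level $j$. They are separated by gaps of length at least $\varepsilon_j=h_j/2$. The interval $I$ contains at least $m_1=2$ intervals of level $1$. Each interval of level $j$ contains at least $m_{j+1}=\lfloor\rho_j/h_{j+1}\rfloor\ge2$ intervals of level $j+1$. For a nested construction with these counts and decreasing gaps, \cite[Example 4.6]{Falconer} gives
\[
\dim Z\ge\liminf_{j\to\infty}\frac{\log(m_1\cdots m_j)}{-\log(m_{j+1}\varepsilon_{j+1})}.
\]
The numerator is at least $(1-\frac1j)\log(1/h_j)-O(1)$, and the denominator is $\log(1/\rho_j)+O(1)$. So $\dim Z\ge\theta$. The claims follow from the inequality $\dim(E\times F)\ge\dim E+\dim F$ for Borel sets \cite[Product formula 7.2]{Falconer}. \qed

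\section{The sharp cutoff at the boundary}\label{sec:boundary}

The transform in \cite{GRC} uses a constant multiple of $1_\Omega$ in place of $w$. Write $1_\Omega=w+w'$, where $w$ is a window and $w'$ is supported in a collar of $\partial\Omega$. Suppose that $S$ is smooth near the closed collar, that $\nabla S\ne u$ on it, and that the restriction of $S-u\cdot x$ to $\partial\Omega$ has only nondegenerate critical points. As in \cite{GRC}, repeated use of the divergence theorem reduces $I_\lambda[S,w'](u)$ to boundary integrals with factors $\lambda^{d/2-j}$, $j\ge1$, and a remainder $O(1/\lambda)$. Each boundary integral is $O(\lambda^{-(d-1)/2})$ by ordinary stationary phase. Thus
\begin{equation}\label{eq:collar}
I_\lambda[S,w'](u)=O(\sqrt\tau).
\end{equation}

Both examples in Theorem~\ref{thm:lower} are smooth and radial for $|x|>\frac12$. For $u\ne0$, the boundary phase has exactly two critical points, both nondegenerate. In particular, the examples are well-behaved on the boundary in the sense of \cite{GRC}. For $u\in E$ we have $u\ne0$ and $\mathcal A_u\subset B_{1/2}$, so \eqref{eq:collar} holds with $w=1$ on $B_{3/4}$. Therefore Theorem~\ref{thm:lower} remains true for the sharp cutoff whenever $\beta\le\frac12$.

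For the upper bound, let $S\in C^s(\Omega)$ be smooth near $\partial\Omega$, and consider the $u\notin\mathcal C$ whose boundary critical points are nondegenerate. Apply \eqref{eq:collar} with a sequence of shrinking collars. By countable stability of Hausdorff dimension, Theorem~\ref{thm:upper} holds among these $u$ for the sharp cutoff when $\beta<\frac12$. It also holds for $\beta=\frac12$ if the required error is $O(\sqrt\tau)$.

Some condition at the boundary is necessary. For $S=|x|^2/2$ on the unit ball and $d\ge3$, one integration by parts in the radius gives $|I_\lambda[S,1_\Omega](0)|\asymp\lambda^{d/2-1}$, although $S$ is a polynomial and $0\notin\mathcal C$.

\end{document}
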